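# Geometry of Long-Tailed Representations Beyond the Simplex: Optimal Features with More Classes than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive learning is often applied to long-tailed data with more classes $K$ than feature dimensions $h$. Existing descriptions of its optimal features under imbalance require $K\le h+1$. We remove this requirement from the one-vs-all theorem of Yi et al. (2025) whenever the head class holds at least a fraction $6/(h+5)$ of the data. We prove a lower bound on the loss and determine all its equality cases. Before the tail collapses, its centers lie on one latitude opposite the head and form a sharp spherical code, whenever such a code of the right size exists. This gives the exact optimum for every $K$ when $h=3$, and for one infinite family and several exceptional cases in higher dimensions. For other $K$, the head–tail angle is determined up to an error that decays faster than every power of $K$ in fixed dimension. We also treat unequal tail classes and other temperatures. A condition on the head is necessary: with many classes and large $h$, the single-latitude geometry begins at head fraction $(e/2+o(1))/h$.

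## 1 Introduction

The supervised contrastive loss (SC loss) of Khosla et al. (2020) places features on a unit sphere in $\mathbb R^h$. For balanced data and $K\le h+1$, its minimizers send the $K$ classes to the vertices of a regular simplex (Graf et al., 2021).

Yi et al. (2025) described how one head class deforms this simplex. Suppose the head is $\rho$ times as large as each of $K-1$ equal tail classes. The tail centers then form a smaller simplex opposite the head, which shrinks to a point when $\rho$ reaches a constant $R\approx12.16(K-1)$.

Their theorem also assumes $K\le h+1$, as do the later descriptions for general class sizes. Large label sets violate this assumption. For example, the iNaturalist experiment of Yi et al. has $K=8142$ and $h=1024$. In that regime the simplex does not fit, and the Gram matrix obeys a nonconvex rank constraint.

In this paper, we show that a head class makes this regime tractable. Once its share of the data is of order $1/h$, it drives the tail onto a sphere of one lower dimension. The simplex is replaced by a spherical code on that sphere, and the head–tail angle is still the root of one scalar equation.

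The paper makes three contributions.

- We prove a lower bound for all $K$ and $h$ when $\rho\ge6(K-1)/(h-1)$, with its equality cases. It identifies pyramids over regular polygons, cross-polytopes and all other sharp codes as the global minimizers (Theorem 2).
- For every $K$, and for unequal tail sizes, we bound how far a minimizer can be from the uniform distribution on the predicted latitude (Theorem 3).
- We extend both results to every temperature, given enough tail samples. We also find the asymptotically exact head size at which this geometry appears (Theorem 4).

## 2 Related Work

### 2.1 Contrastive Learning for Long-Tailed Data

Fang et al. (2021) discovered minority collapse, and Hong & Ling (2024) found its threshold for cross-entropy. For the SC loss, the closest work is Yi et al. (2025), restated below as Theorem 1.

Behnia & Thrampoulidis (2024) give a tight convex relaxation for $h>K$ under a condition on the temperature. Vock et al. (2026) prove uniqueness and within-class collapse at every temperature for $h\ge K$. Nguyen et al. (2026) reduce a broad family of contrastive losses to a convex program for $h\ge K-1$, and give sufficient conditions for minority collapse. These works allow general class sizes. They do not describe the optimum when the solution of the convex program has rank greater than $h$.

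### 2.2 Many Classes and Energy Minimization

For balanced data, uniform limits were obtained by Wang & Isola (2020) and Lu & Steinerberger (2020). Connections between neural collapse and spherical codes appear in Liu et al. (2023), Jiang et al. (2023) and Alcala et al. (2026).

Cohn & Kumar (2007), building on Yudin (1993), used Hermite interpolation to show that sharp codes minimize pair energies of equal charges. We borrow that technique, together with the idea of expanding a kernel around a pole (Bachoc & Vallentin, 2009).

A head class resembles an external field. Brauchart et al. (2014) solve such a problem for three points and study four points numerically. Chafaï et al. (2024) ask when a continuous Riesz equilibrium measure is uniform on a sphere.

The SC loss is not a pair energy. To handle its logarithms we use matrix scaling (Sinkhorn, 1964). Our Lemma 5 is a weighted finite version of the idea behind the convexity of the Sinkhorn negentropy (Feydy et al., 2019).

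## 3 Theoretical Analysis: A Head Class Confines the Tail to One Latitude

### 3.1 Preliminaries

Let $Z=(z_1,\dots,z_N)\in(\mathbb S^{h-1})^N$ with $h\ge2$. There are $K\ge3$ classes, and class $k$ has index set $B_k$ of size $N_k\ge2$. Class 1 is the head. As in Yi et al., the features are free variables and all samples form one batch.

**Definition 1** (SC loss). *For a temperature $\tau>0$ and $\beta=1/\tau$,*
$$\mathcal L_{SC}=\sum_{k=1}^K\sum_{i\in B_k}\mathcal L^{k,i}_{SC},\qquad \mathcal L^{k,i}_{SC}=-\frac1{N_k-1}\sum_{j\in B_k\setminus\{i\}}\log\frac{e^{\beta\langle z_i,z_j\rangle}}{\sum_{l\ne i}e^{\beta\langle z_i,z_l\rangle}}.$$

We write
$$d=h-1,\quad m=K-1,\quad T=\sum_{k\ge2}N_k,\quad w=\frac{N_1}T,\quad \nu_k=\frac{N_k}T,\quad \eta=\frac{e^\beta}T .$$
Sums involving $\nu_k$ run over $k\ge2$. In the one-vs-all setting, $N_2=\dots=N_K=a_2$ and $N_1=\rho a_2$, so $w=\rho/(K-1)$.

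**Throughout, we assume $T>e^{2\beta}$.** At $\tau=1$ this means $T\ge8$, which follows from the hypothesis $a_2\ge4$ of Yi et al. Together with $T\ge4$, it gives $\eta<\min\{e^{-\beta},1/2\}$.

**Definition 2** (Sharp code). *A finite subset of $\mathbb S^{d-1}$ is an $n$-design if every polynomial of degree at most $n$ has the same average on it as on the sphere. It is a sharp code if exactly $j$ inner products $\alpha_1<\dots<\alpha_j$ occur between distinct points and it is a $(2j-1)$-design. Its profile is the distribution of $\langle u,u'\rangle$, where $u$ is a fixed point of the code and $u'$ is uniform on the whole code.*

Let $\sigma$ be the distribution of the inner product of two independent uniform points of $\mathbb S^{d-1}$. A profile is supported on $\{\alpha_1,\dots,\alpha_j,1\}$ and has the same moments as $\sigma$ up to degree $2j-1\ge j$. These moments determine its weights, so it does not depend on $u$.

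**Definition 3** (Admissible profile). *A distribution $Q$ on $[-1,1]$ is admissible in either of two cases.*

- *Type U: $Q=\sigma$. The class sizes are arbitrary.*
- *Type S: the tail sizes are equal, $K\ge h+2$, and $Q$ is the profile of a sharp code of $K-1$ points in $\mathbb S^{h-2}$ with $\alpha_j\le\tau$.*

The condition $\alpha_j\le\tau$ is automatic at $\tau=1$. In type S we have $j\ge2$, since at most $d+1$ points of $\mathbb S^{d-1}$ are equidistant. Hence the first three moments of every admissible $Q$ are $0$, $1/d$ and $0$.

Put $M(x)=\int e^{x\alpha}\,dQ(\alpha)$. For $s\in[-1,1]$, define
$$A=e^{-\beta s},\quad X=e^{\beta s^2}M\big(\beta(1-s^2)\big),\quad U_1=we^\beta+A-\eta,\quad U_2=wA+X-\eta,\tag{1}$$
$$f(s)=w\log U_1+\log U_2,\qquad \mathcal L_Q=N(\log T-\beta)+T\min_{[-1,1]} f.\tag{2}$$
Finally, set
$$w_c=\frac{-b_1+\sqrt{b_1^2+b_2}}{2(1+e^{-2\beta})T},\tag{3}$$
where $b_1=(1+e^{-2\beta}-2e^{2\beta})T-2$ and $b_2=8(1+e^{-2\beta})T(T-e^{2\beta})$. At $\tau=1$, the number $(K-1)w_c$ is the constant $R(K,a_2)$ of Yi et al.

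### 3.2 Optimal Representation Configuration

**Few Classes.** We first recall the known result.

**Theorem 1** (Yi et al., 2025, Theorem 2). *Let $\tau=1$, $3\le K\le h+1$, $N_2=\dots=N_K=a_2\ge4$ and $N_1=\rho a_2>1$. At a minimizer, each class is a single point. The tail centers make a common angle $\theta_1$ with the head center and a common angle $\theta_2$ with one another, where $\cos\theta_2=\frac{(K-1)\cos^2\theta_1-1}{K-2}$. They coincide exactly when $\rho\ge R(K,a_2)$.*

**Remark 1.** Inserting the profile of a regular simplex into (2) gives the optimal value found by Yi et al. The next theorem continues that formula past $K=h+1$. Our proofs do not use Theorem 1.

**More Classes than Dimensions.** Our main result places no upper bound on $K$.

**Theorem 2.** *Let $\tau=1$, $h\ge2$, $K\ge3$, and let $Q$ be admissible. If*
$$w\ge\frac6{h-1},\tag{4}$$
*then every configuration satisfies*
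$$\mathcal L_{SC}\ge\mathcal L_Q .$$
*The function $f$ has a unique minimizer $s\in(0,1]$. Put $\theta_1=\arccos(-s)$.*

*(Case 1) If $w<w_c$, then $s$ is the unique zero of $f'$ in $(0,1)$, and $\theta_1$ increases strictly with $w$. Equality holds if and only if there are unit vectors $\bar z_1,\dots,\bar z_K$ such that:*

- *(A1) $z_i=\bar z_k$ for all $i\in B_k$.*
- *(A2) $\bar z_k=\cos\theta_1\,\bar z_1+\sin\theta_1\,u_k$ for all $k\ge2$, with unit vectors $u_k\perp\bar z_1$.*
- *(A3) In type S, $u_2,\dots,u_K$ form a sharp code with profile $Q$. In type U, $h=2$ and each of the two possible directions carries half of the tail samples.*

*(Case 2) If $w\ge w_c$, then $\theta_1=\pi$. Equality holds if and only if (A1) holds and $\bar z_2=\dots=\bar z_K=-\bar z_1$.*

The proof is in Appendix B.1. For equal tail sizes and $6\frac{K-1}{h-1}\le\rho<R$, the theorem determines all global minimizers in the following cases, among others. Cohn & Kumar (2007) list the known sharp codes.

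| $h$ | $K$ | Tail centers on the latitude |
|---|---|---|
| 2 | every odd $K$ | two points, each shared by $(K-1)/2$ classes |
| 3 | every $K\ge5$ | regular $(K-1)$-gon |
| every $h\ge3$ | $2h-1$ | cross-polytope |
| 4 | 13 | icosahedron |
| 9 | 241 | roots of $E_8$ |
| 25 | 196561 | minimal vectors of the Leech lattice |

**Remark 2.** Condition (4) says that $N_1/N\ge6/(h+5)$, which is under $0.6\%$ for $h=1024$. At $\tau=1$ we have $w_c>12$, so Case 1 occurs in every dimension.

**Arbitrary Numbers and Sizes of Tail Classes.** When no sharp code is available, the same geometry holds approximately.

**Theorem 3.** *Let $\tau=1$, $Q=\sigma$ and $6/(h-1)\le w<w_c$. Every global minimizer satisfies (A1). Put $\Delta=(\min\mathcal L_{SC}-\mathcal L_\sigma)/T$, and let $y_k$ be the projection of $\bar z_k$ onto $\bar z_1^\perp$. There is an absolute constant $C$ such that:*

*(a) $0\le\Delta\le C\sum_k\nu_k^2$. If the tail sizes are equal and $h\ge3$, then $\Delta\le C\exp(-c_hK^{1/(h-2)})$, where $c_h>0$ depends only on $h$.*

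*(b) $\sum_k\nu_k\big(\langle\bar z_1,\bar z_k\rangle-\cos\theta_1\big)^2\le C\Delta/w$.*

*(c) For every homogeneous harmonic polynomial $P$ of positive degree on $\bar z_1^\perp$, we have $|\sum_k\nu_kP(y_k)|\le C_P\sqrt\Delta$, where $C_P$ depends only on $P$.*

Thus, for fixed $h$, the tail becomes uniform on the latitude as $\max_k\nu_k\to0$. For equal tail sizes and $h\ge3$, the error in *every* head–tail inner product decays faster than any power of $K$. The proof is in Appendix B.2.

**Other Temperatures and the Critical Head Size.** The last theorem shows that the order $1/h$ in (4) cannot be improved.

**Theorem 4.** *Fix $\tau>0$, and let $c(\tau)=\dfrac{\beta^2}{2(e^{-\beta}-1+\beta)}$, so that $c(1)=e/2$.*

*(a) There is $C_\tau$ such that Theorems 2 and 3 hold at temperature $\tau$ with (4) replaced by $w(h-1)\ge C_\tau\sin^2\theta_1$. In particular, $w\ge C_\tau/(h-1)$ suffices.*

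*For every $\delta\in(0,1)$, there is also $h_0(\tau,\delta)$ such that the following hold for each $h\ge h_0$.*

*(b) Theorem 2 for $Q=\sigma$ and Theorem 3 hold at temperature $\tau$ with (4) replaced by $w\ge(1+\delta)c(\tau)/(h-1)$.*

*(c) Let the tail sizes be equal, let $K\to\infty$, and let $w\to w_0$ with $0<w_0\le(1-\delta)c(\tau)/(h-1)$. For all large $K$, we have $\min\mathcal L_{SC}<\mathcal L_\sigma$, and no minimizer has all tail centers at the same angle from the head center.*

*In (a) and (b), the constants of Theorem 3 may also depend on $\tau$ and $\delta$.*

The proof is in Appendix B.3.

**Numerical Examples.** Take $\tau=1$, ten tail classes of size 50, and $\rho=60$. This is about half of $R$. Solving $f'(s)=0$ gives the following approximate values.

| Dimension | Optimal tail | $\theta_1$ | Smallest tail–tail angle |
|---|---|---|---|
| $h\ge10$ (Theorem 1) | simplex | $147.2^\circ$ | $47.6^\circ$ |
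| $h=3$ (Theorem 2) | regular decagon | $149.7^\circ$ | $17.9^\circ$ |
| $h=2$ (Theorem 2) | two groups of five | $152.6^\circ$ | $0^\circ$ |

On the circle, tail classes therefore merge well before $\rho$ reaches $R$.

## 4 Method

### 4.1 Challenges with More Classes than Dimensions

**Rank Constraint.** For $K\le h+1$, one can average the Gram matrix over permutations of the tail classes and use convexity. For larger $K$, the averaged matrix generally has rank above $h$, so the resulting bound is not attained.

**Unequal Denominators.** Linear programming bounds apply to sums over pairs. The SC loss takes a separate logarithm for each class, and its denominators differ between head and tail even at the optimum. We must also prove that the tail centers share a latitude.

### 4.2 Reduction to One Variable

We write the denominators as the entries of $W\mu$, where $W$ is a symmetric matrix. The vector $\mu$ gives the head only a fraction $\gamma=U_2/U_1$ of its weight, and the remaining head contribution goes on the diagonal of $W$.

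Matrix scaling then turns a lower bound on the quadratic form of $W$ into a lower bound on the loss. Hermite interpolation supplies the quadratic bound. For collapsed classes, the outcome is
$$\mathcal L_{SC}\ge\mathcal L_Q+2\sum_{k\ge2}N_k\log\frac{g(\langle\bar z_1,\bar z_k\rangle)}{g(\cos\theta_1)}$$
for an explicit function $g$ on $[-1,1]$. It remains to show that $g$ is smallest at $\cos\theta_1$.

## 5 Conclusion

A head class with a share of order $1/h$ fixes the geometry of the tail even when classes outnumber dimensions. The tail simplex of Yi et al. is the first member of a family that contains all sharp codes and has a uniform latitude as its many-class limit. At $\tau=1$, with many classes and large $h$, this phase runs from $w\approx e/(2h)$ up to the collapse at $w\approx12.16$.

## A Appendix A

### A.1 More Explanation of Theorem 2

Conditions (A2) and (A3) describe a pyramid with the head at its apex. In type S, the cosines of the angles between tail centers are
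$$\cos^2\theta_1+\alpha_i\sin^2\theta_1,\qquad i=1,\dots,j.$$
As $\rho$ grows, the base keeps its shape and shrinks. For a simplex, the only inner product is $\alpha_1=-1/(K-2)$, and the formula becomes the relation between $\theta_1$ and $\theta_2$ in Theorem 1.

### A.2 Limitations

We do not find the optimum when the head share is below order $1/h$. Theorem 4(c) shows that its geometry is different there. Apart from the equality cases of Theorem 2, our description is approximate. We do not claim that the constant 6 is optimal, and $c(\tau)$ is exact only in the limit $K\to\infty$ followed by $h\to\infty$. The analysis covers one distinguished head class and a full batch. The assumption $T>e^{2/\tau}$ is restrictive at low temperatures.

## B Appendix B

We write $E(x)=e^x-1-x$.

### B.1 Proof of Theorem 2

#### B.1.1 Steps of Proof

The steps below hold at every temperature. We use $\tau=1$ and (4) only in Lemma 7, to verify the conditions (B1) and (B2) of Step 2.

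**Step 1: Reduction to centers.** By Lemma 1, it suffices to consider configurations satisfying (A1). Put $\omega=(w,\nu_2,\dots,\nu_K)$. Substitution into Definition 1 gives
$$\mathcal L_{SC}=N(\log T-\beta)+TF,\qquad F=\sum_{i=1}^K\omega_i\log V_i,\qquad V_i=\sum_{l=1}^K\omega_le^{\beta\langle\bar z_i,\bar z_l\rangle}-\eta .$$
Lemma 2 gives the stated properties of the minimizer $s$ of $f$. We must show that $F\ge f(s)$. Lemma 3 settles Case 2, so assume $w<w_c$.

Then $r=\sqrt{1-s^2}$ lies in $(0,1)$. From now on, $A,X,U_1,U_2$ are evaluated at $s$, while $M$ and $M'$ are evaluated at $\beta r^2$. With $\gamma=U_2/U_1$, the equation $f'(s)=0$ reads
$$2se^{\beta s^2}(M-M')=wA(1+\gamma).\tag{5}$$
Write a unit vector as $z=t\bar z_1+y$ with $y\in\bar z_1^\perp\cong\mathbb R^d$. In particular, $\bar z_k=t_k\bar z_1+y_k$.

**Step 2: A minorant of the exponential.** In type U, let $p(x)=e^{\beta x}$ and $\kappa=0$. In type S, let $p$ be the polynomial of degree at most $2j-1$ that matches $e^{\beta x}$ and its derivative at $r^2\alpha_1,\dots,r^2\alpha_j$, and take $\kappa$ from Lemma 4. In both types, $p(x)=\sum_np_nx^n$ has nonnegative coefficients, $\kappa$ is nonnegative and convex, and
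$$p(x)+\kappa(x)^2\le e^{\beta x},\quad\text{with equality at }x=r^2.\tag{6}$$
In particular $p_0\le1$.

For $x\in[0,1]$, define
$$H(x)=\int p(r\sqrt x\,\alpha)\,d\sigma(\alpha)+\frac{\kappa(x)\kappa(r^2)}m .$$
Since $\sigma$ is symmetric, the integral is a power series in $x$ with nonnegative coefficients. Hence $H$ is convex.

We claim that $H(r^2)=M$ and $H'(r^2)=\beta M'/2$. This is immediate in type U. In type S, equality holds in (6) near $r^2$, so
$$H(r^2)=\int p(r^2\alpha)\,d\sigma+\frac{e^{\beta r^2}-p(r^2)}m,\qquad 2H'(r^2)=\int\alpha p'(r^2\alpha)\,d\sigma+\frac{\beta e^{\beta r^2}-p'(r^2)}m .$$
Both integrands have degree at most $2j-1$, so we may replace $\sigma$ by $Q$. The claim follows from the interpolation conditions and $Q(\{1\})=1/m$. The tangent to $H$ at $r^2$ now gives
$$H(1-t^2)\ge M+\tfrac\beta2M'(s^2-t^2).\tag{7}$$

Define
$$G_+(v)=wA\Big[\gamma E(v)+(1-\gamma)E(v/2)+\frac{1+\gamma}{2s}E(-sv)\Big],\qquad G_-(v)=e^{\beta s^2-sv}M'\Big[E(sv)+\frac{v^2}{2\beta}\Big].$$
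The remaining steps use two conditions.

- **(B1)** $p_0>\eta$ and $\dfrac{1-p_0}{p_0-\eta}\le\dfrac1\gamma-1$. In particular, $\gamma\le1$.
- **(B2)** For some $\lambda<1$, we have $G_-\le\lambda G_+$ on $[-\beta(1-s),\beta(1+s)]$.

**Step 3: A symmetric matrix and a Gram matrix below it.** Put $\mu=(\gamma w,\nu_2,\dots,\nu_K)$ and $\eta'=\eta/(1+\gamma w)$. Define
$$W_{il}=e^{\beta\langle\bar z_i,\bar z_l\rangle}-\eta'+\mathbb 1_{\{i=l\}}\frac{(1-\gamma)w\,e^{\beta\langle\bar z_i,\bar z_1\rangle}}{\mu_i}.$$
The matrix $W$ is symmetric, and its entries are positive because $\eta'<e^{-\beta}$ and $\gamma\le1$. Moreover, $(W\mu)_i=V_i$ and $W_{11}=e^\beta/\gamma-\eta'$.

Let $c_{00}=p_0-\eta'$, and let $c_{an}=\beta^ap_n/a!$ for all other $a,n\ge0$. The map $\phi(z)=(\sqrt{c_{an}}\,t^ay^{\otimes n})_{a,n}$ takes values in a Hilbert direct sum and satisfies
$$\langle\phi(z),\phi(z')\rangle=e^{\beta tt'}p(\langle y,y'\rangle)-\eta'.$$
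Let $\psi$ have entry $(1-\eta')/\sqrt{c_{00}}$ in block $(0,0)$, entry $\sqrt{c_{a0}}/p_0$ in each block $(a,0)$ with $a\ge1$, and zeros elsewhere. Then $\langle\psi,\phi(z)\rangle=e^{\beta t}-\eta'$. By $p_0\le1$ and (B1),
$$\|\psi\|^2=\frac{(1-\eta')^2}{p_0-\eta'}+\frac{e^\beta-1}{p_0}\le(e^\beta-\eta')\frac{1-\eta'}{p_0-\eta'}\le\frac{e^\beta-\eta'}\gamma\le W_{11}.$$

Adjoin new orthonormal vectors $o_1,\dots,o_K,o_2',\dots,o_K'$, and set
$$\xi_1=\psi+\sqrt{W_{11}-\|\psi\|^2}\;o_1,$$
$$\xi_k(z)=\phi(z)+e^{\beta t^2/2}\kappa(1-t^2)\,o_k'+\sqrt{(1-\gamma)w/\nu_k}\;e^{\beta t/2}o_k\qquad(k\ge2).$$
Write $\xi_k=\xi_k(\bar z_k)$. We have
$$\langle\xi_i,\xi_l\rangle\le W_{il}\quad\text{for all }i,l.\tag{8}$$
Indeed, equality holds if $i=1$ or $l=1$. The other entries follow from (6), applied at $x=\langle y_i,y_l\rangle$.

**Step 4: A reference vector.** Let $\tilde z=-s\bar z_1+ru$, with $u$ uniform on $\mathbb S^{d-1}$. Define
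$$\Phi=\gamma w\,\xi_1+\sum_k\nu_k\,\mathbb E\,\xi_k(\tilde z).$$
Direct computation gives $\langle\xi_1,\Phi\rangle=\gamma wW_{11}+A-\eta'=U_1$ and
$$\begin{aligned}\langle\xi_k(z),\Phi\rangle={}&\gamma we^{\beta t}+(1-\gamma)we^{\beta(t-s)/2}-\eta\\&+e^{-\beta st}\int p\big(r\sqrt{1-t^2}\,\alpha\big)\,d\sigma+\nu_ke^{\beta(t^2+s^2)/2}\kappa(1-t^2)\kappa(r^2).\end{aligned}$$
Either $\kappa=0$ or $\nu_k=1/m$. Since $(t^2+s^2)/2\ge-st$, the second line is at least $e^{-\beta st}H(1-t^2)$. By (7),
$$\langle\xi_k(z),\Phi\rangle\ge g(t):=\gamma we^{\beta t}+(1-\gamma)we^{\beta(t-s)/2}+e^{-\beta st}\Big[M+\tfrac\beta2M'(s^2-t^2)\Big]-\eta.\tag{9}$$
At $t=-s$, both sides equal $U_2$. Consequently,
$$\|\Phi\|^2=\gamma wU_1+U_2=(1+w)U_2.\tag{10}$$

Put $v=\beta(t+s)$. Then $\frac\beta2(s^2-t^2)=sv-v^2/(2\beta)$, and
$$g(t)-U_2=wA\big[\gamma(e^v-1)+(1-\gamma)(e^{v/2}-1)\big]+e^{\beta s^2}(M-M')(e^{-sv}-1)-G_-(v).$$
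Write each $e^x-1$ as $x+E(x)$. By (5), the linear terms cancel and the remaining terms sum to $G_+(v)$. Thus (B2) gives
$$g(t)-U_2=G_+(v)-G_-(v)\ge(1-\lambda)G_+(v),\tag{11}$$
which is positive unless $t=-s$.

**Step 5: The lower bound.** Let $b_i=\langle\xi_i,\Phi\rangle/\|\Phi\|$, which is positive by Step 4. For every nonnegative vector $c$, inequality (8) and Cauchy–Schwarz give
$$c^\top Wc\ge\Big\|\sum_ic_i\xi_i\Big\|^2\ge(b^\top c)^2 .\tag{12}$$
Apply Lemma 5. By (10), its head term is $w\log(\gamma U_1^2/U_2)=w\log U_1$. Therefore
$$F\ge w\log U_1+\sum_k\nu_k\log\frac{\langle\xi_k,\Phi\rangle^2}{U_2}\ge f(s)+2\sum_k\nu_k\log\frac{g(t_k)}{U_2}\ge f(s).\tag{13}$$

**Step 6: Equality.** Suppose $F=f(s)$. By (11) and (13), every $t_k$ equals $-s$, which is (A2). By Lemma 5, both inequalities in (12) are equalities at $c=\mu$.

The second equality makes $\sum_i\mu_i\xi_i$ a multiple of $\Phi$. Its inner product with $\Phi$ is $\gamma wU_1+U_2=\|\Phi\|^2$, so it equals $\Phi$. Comparing the blocks $(0,n)$ gives
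$$\sum_k\nu_ku_k^{\otimes n}=\mathbb E\,u^{\otimes n}\qquad\text{whenever }n\ge1\text{ and }p_n>0.$$

In type U, this holds for all $n$. The finitely supported distribution of the $u_k$ is then uniform on $\mathbb S^{d-1}$. This forces $d=1$ and equal masses at the two points.

In type S, Lemma 4 gives $p_n>0$ for $n\le2j-1$, so the $u_k$ form a $(2j-1)$-design. The first equality in (12) forces equality in every entry of (8). Since $p(x)=e^{\beta x}$ only at the nodes, $\langle u_k,u_l\rangle\in\{\alpha_1,\dots,\alpha_j\}$ for $k\ne l$. By the observation after Definition 2, the $u_k$ form a sharp code with profile $Q$.

Conversely, (A1)–(A3) give $V_1=U_1$ and $V_k=U_2$ for all $k\ge2$, so $F=f(s)$. $\square$

#### B.1.2 Lemmas Part 1

**Lemma 1.** *If $Z$ violates (A1), then some configuration in the same dimension satisfies (A1) and has strictly smaller loss.*

*Proof.* For $i\in B_k$, let $c_i\le1$ be the average of $\langle z_i,z_j\rangle$ over $j\in B_k\setminus\{i\}$. Jensen's inequality within the class gives
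$$\mathcal L^{k,i}_{SC}=\log\sum_{l\ne i}e^{\beta(\langle z_i,z_l\rangle-c_i)}\ge\log\Big(N_k-1+e^{-\beta}\sum_{l\notin B_k}e^{\beta\langle z_i,z_l\rangle}\Big).\tag{14}$$
The inequality is strict when $c_i<1$, and this occurs for some $i$.

Choose one sample from each class, uniformly and independently, and move the whole class to it. To bound the expected loss of class $k$, condition on its chosen sample and use concavity of the logarithm. The expected total loss is then at most the sum of the right sides of (14). Some choice therefore has strictly smaller loss than $Z$. $\square$

**Lemma 2.** *The function $f$ is strictly convex, and its minimizer $s$ lies in $(0,1]$. This also holds with $\eta=0$. Moreover, $s=1$ if and only if $w\ge w_c$, we have $w_c<2e^{2\beta}$, and $s$ increases strictly with $w$ below $w_c$.*

*Proof.* In this proof $s$ is a variable. Since $we^\beta>\eta$, the function $\log U_1$ is strictly convex.

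Write $X=\int e^\chi dQ$, where $\chi=\beta(\alpha+(1-\alpha)s^2)$. Derivatives in $s$ satisfy $\chi'^2\le4\beta s^2\chi''$. Cauchy–Schwarz gives $X'^2\le X\int\chi'^2e^\chi dQ$, so
$$(X-\eta)X''-X'^2\ge\big(X-\eta(1+4\beta s^2)\big)\int\chi''e^\chi dQ\ge0.$$
The last step uses $X\ge e^{\beta s^2}$, $\eta\le1/2$ and $e^x\ge\frac12+2x$. Thus $X-\eta$ is log-convex. So is its sum with $wA$, which is $U_2$. Hence $f$ is strictly convex.

We have $X'=2\beta se^{\beta s^2}(M-M')$, where $M-M'=\int(1-\alpha)e^{\beta(1-s^2)\alpha}dQ>0$. Also,
$$f'(s)=-\frac{\beta wA}{U_1}+\frac{X'-\beta wA}{U_2}=\frac\beta{U_2}\Big[2se^{\beta s^2}(M-M')-wA\Big(1+\frac{U_2}{U_1}\Big)\Big].\tag{15}$$
Thus $f'(0)<0$. For $s\ge0$, both terms of the middle expression decrease strictly in $w$, because $A>\eta$, $X>\eta$ and $X'\ge0$. This proves monotonicity.

The minimizer is 1 exactly when $f'(1)\le0$, that is, when $w(1+U_2/U_1)\ge2e^{2\beta}$ at $s=1$. Clearing denominators gives
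$$(1+e^{-2\beta})N_1^2+b_1N_1-2T(T-e^{2\beta})\ge0.$$
The constant term is negative, and the unique positive root is $Tw_c$. Finally, $w_c(1+U_2/U_1)=2e^{2\beta}$ shows that $w_c<2e^{2\beta}$. $\square$

**Lemma 3.** *If $w\ge w_c$, then $F\ge f(1)$, with equality if and only if $\bar z_k=-\bar z_1$ for all $k\ge2$.*

*Proof.* Each $V_i$ is the positive constant $\omega_ie^\beta-\eta$ plus a positive combination of exponentials of off-diagonal inner products. So $F$ is convex in those inner products.

Put $\zeta=\sum_k\nu_k\bar z_k$, and evaluate $A,U_2,\gamma$ at $s=1$. We have $wA(1+\gamma)\ge2e^\beta$. The tangent plane at the antipodal configuration gives
$$F-f(1)\ge\frac\beta{U_2}\Big[wA(1+\gamma)\big(1+\langle\zeta,\bar z_1\rangle\big)-e^\beta\big(1-\|\zeta\|^2\big)\Big]\ge\frac{\beta e^\beta}{U_2}\|\zeta+\bar z_1\|^2 .$$
The right side vanishes only at the antipodal configuration, where $F=f(1)$. $\square$

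**Lemma 4.** *In type S, the polynomial $p$ of Step 2 has the following properties.*

1. *$p(x)\le e^{\beta x}$, with equality only at the nodes. The function $\kappa(x)=\mathbb 1_{\{x\ge r^2\alpha_j\}}\sqrt{e^{\beta x}-p(x)}$ is convex.*
2. *$p_n>0$ for $0\le n\le2j-1$.*
3. *$1-p_0\le e(\beta r^2)^{2j}/\big((2j)!\,d\big)$.*

*Proof.* Let $q$ be the Hermite interpolant of $\exp$ at nodes $x_1,\dots,x_L$, listed with multiplicity. Then
$$e^x-q(x)=\exp[x_1,\dots,x_L,x]\prod_{i=1}^L(x-x_i).\tag{16}$$
By the Hermite–Genocchi formula, the divided difference is $1/L!$ times an average of $\exp$ over convex combinations of its arguments. It is therefore positive, increasing and log-convex in each argument.

We have $p(x)=q(\beta x)$ when the nodes are the numbers $\beta r^2\alpha_i$, each taken twice. All these nodes are less than 1.

(1) The first claim follows from (16). That formula also expresses $\kappa(x)$ as a positive, increasing, log-convex function times $\prod_i(x-r^2\alpha_i)_+$. A product of nonnegative, nondecreasing convex functions is convex.

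(2) By Rolle's theorem, $q^{(n)}$ is the interpolant of $\exp$ at $L-n$ nodes, all less than 1. It thus suffices to prove $q(0)>0$ for any nonempty list of nodes less than 1. Equivalently, we must show that the error (16) at $x=0$ is less than 1.

If $x_L\le0$, then
$$0\le-x_L\exp[x_1,\dots,x_L,0]=\exp[x_1,\dots,x_{L-1},0]-\exp[x_1,\dots,x_L]<\exp[x_1,\dots,x_{L-1},0].$$
So adding a nonpositive node multiplies the error by a number in $[0,1)$. The empty list has error 1, which settles the lists without positive nodes.

It remains to consider lists of $L\ge1$ nodes in $(0,1)$. For odd $L$, the error is negative. For $L=2$, it is less than $\exp[1,1,0]=1$. For $L\ge4$, it is at most $e/L!<1$.

(3) By (16), $1-p_0\le e(\beta r^2)^{2j}\prod_i\alpha_i^2/(2j)!$. Also $\prod_i\alpha_i^2\le\min_i\alpha_i^2\le\int\alpha^2dQ=1/d$. $\square$

**Lemma 5.** *Let $W$ be a symmetric matrix with positive entries. Let $\omega,\mu,b$ be positive vectors, and put $\Omega=\sum_i\omega_i$. If $c^\top Wc\ge(b^\top c)^2$ for all nonnegative $c$, then*
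$$\sum_i\omega_i\log(W\mu)_i\ge\sum_i\omega_i\log\frac{\Omega\mu_ib_i^2}{\omega_i}.$$
*Equality implies $\mu^\top W\mu=(b^\top\mu)^2$.*

*Proof.* The function $\frac12c^\top Wc-\sum_i\omega_i\log c_i$ tends to infinity at the boundary of the positive orthant and at infinity. At a minimizer $c$, we have $c_i(Wc)_i=\omega_i$. Hence $\pi_{il}=c_iW_{il}c_l$ has row and column sums $\omega$.

Write $(W\mu)_i=\sum_l\frac{\pi_{il}}{\omega_i}\cdot\frac{\omega_i\mu_l}{c_ic_l}$. Jensen's inequality in each row gives
$$\sum_i\omega_i\log(W\mu)_i\ge\sum_{i,l}\pi_{il}\log\frac{\omega_i\mu_l}{c_ic_l}=\sum_i\omega_i\log\frac{\omega_i\mu_i}{c_i^2}.\tag{17}$$
Next, $b^\top c\le\sqrt{c^\top Wc}=\sqrt\Omega$. A second use of Jensen's inequality gives
$$0\ge\Omega\log\frac{b^\top c}{\sqrt\Omega}\ge\sum_i\omega_i\log\frac{\sqrt\Omega\,b_ic_i}{\omega_i}.\tag{18}$$
Adding twice (18) to (17) proves the inequality. Equality in (17) makes $c$ proportional to $\mu$, and equality in (18) gives $c^\top Wc=(b^\top c)^2$. $\square$

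**Lemma 6.** *Let $w<w_c$. Whenever the right side is positive,*
$$U_1-U_2\ge(1+s)^2\Big[wAE(\beta)-\tfrac\beta2e^{\beta s^2}M'\Big].$$

*Proof.* The third moment of $Q$ vanishes, so $M'''(x)=\int\alpha^3(e^{x\alpha}-1)\,dQ\ge0$ for $x\ge0$. Thus $M'$ is convex there. Since $M'(0)=0$, we get $M-1\le\beta r^2M'/2$. Using also $1\le M=(M-M')+M'$,
$$\begin{aligned}X-A&=e^{\beta s^2}\big[M-1+1-e^{-\beta s(1+s)}\big]\le\beta e^{\beta s^2}\big[\tfrac12r^2M'+s(1+s)\big]\\&\le\beta e^{\beta s^2}\big[s(1+s)(M-M')+\tfrac12(1+s)^2M'\big].\end{aligned}$$
Put $D=U_1-U_2=wA(e^{\beta(1+s)}-1)-(X-A)$. By (5), $se^{\beta s^2}(M-M')=wA(1-D/(2U_1))$. Substituting gives
$$\Big(1-\frac{\beta(1+s)wA}{2U_1}\Big)D\ge wAE(\beta(1+s))-\tfrac\beta2(1+s)^2e^{\beta s^2}M'.$$
The factor on the left lies in $(0,1)$, because $\beta(1+s)wA\le we^\beta<U_1$. Finally, the power series of $E$ gives $E(\beta(1+s))\ge(1+s)^2E(\beta)$. $\square$

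**Lemma 7.** *If $\beta=1$ and $6/d\le w<w_c$, then (B1) holds, and (B2) holds with $\lambda=0.95$.*

*Proof.* Every moment of $Q$ of order at least 2 has modulus at most $1/d$, and the first and third moments vanish. Expanding $M'$ gives
$$M'\le\frac{r^2+(e-\frac52)r^6}d\le\frac{r^2(1.22-0.22s^2)}d\le\frac{1.22\,r^2e^{-s^2/6}}d.\tag{19}$$

*Condition (B1).* We have $r^2e^{s^2}\le1$ and $(1+s)^2A\ge1$. Lemma 6, (19) and $1/d\le w/6$ give
$$U_1-U_2\ge(e-2)w-\frac{0.61e}d\ge0.44w.$$
This settles type U, where $p_0=1$. In type S we have $d\ge2$, and $U_2\le w+e$ gives
$$\frac1\gamma-1\ge\frac{0.44w}{w+e}\ge\frac{2.64}{6+ed}\ge\frac{0.46}d .$$
By Lemma 4, $1-p_0\le e/(24d)$. Since $\eta\le e/8$, we get $p_0-\eta>0.6$. Hence $(1-p_0)/(p_0-\eta)\le0.19/d$.

*Condition (B2).* Let $J(x)=2E(x)/x^2=2\int_0^1(1-a)e^{ax}da$. This function is increasing with $J(0)=1$, and Jensen's inequality gives $J(x)\ge e^{x/3}$. By convexity, $E(v)\ge2E(v/2)$. So for $v\ne0$,
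$$\frac{G_-(v)}{G_+(v)}\le\frac{4e^{s+s^2}M'}{w(1+\gamma)}\,I(v),\qquad I(v)=\frac{e^{-sv}\big(1+s^2J(sv)\big)}{J(v/2)+2sJ(-sv)}.\tag{20}$$

If $v>0$, then $e^{-sv}J(sv)=2\int_0^1ae^{-asv}da\le J(-sv)$, and $e^{-sv}\le J(-sv)\le J(v/2)$. Therefore $I(v)\le(1+s^2)/(1+2s)$.

If $-(1-s)\le v<0$, the numerator of $I$ is at most $(1+s^2)e^{-sv}$. By the weighted AM–GM inequality, its denominator is at least
$$e^{v/6}+2se^{-sv/3}\ge(1+2s)e^{(1-2s)v/6}.$$
In both cases,
$$I(v)\le\frac{1+s^2}{1+2s}\exp\frac{(1-s)(1+4s)}6 .$$

Insert this bound and (19) into (20). We use $r^2(1+s^2)=1-s^4\le e^{-s^4}$ and $\log(1+2s)\ge\frac{2s}{1+s}\ge\frac32s-\frac12s^2$ to obtain
$$\frac{G_-}{G_+}\le\frac{4.88}{wd(1+\gamma)}\exp\Big(\frac16+\frac23s^2-s^4\Big)\le\frac{4.88\,e^{5/18}}{6(1+\gamma)}.$$
Finally, $wA\ge e^{-2}\cdot we$ and $X-\eta\ge A-\eta>0$, so $\gamma\ge e^{-2}$. The ratio is therefore less than $6.45/6.81<0.95$. $\square$

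### B.2 Proof of Theorem 3

We argue at any temperature, assuming (B1) and (B2). Constants may depend on $\beta$ and $\lambda$. Lemma 1 gives (A1), and (13) gives $\Delta\ge0$. We use the bounds $w<2e^{2\beta}$ and $\frac12\le U_2\le3e^{2\beta}$.

**(a)** Place the tail centers at $-s\bar z_1+ru_k$, so that $V_1=U_1$. If the $u_k$ are independent and uniform, then $\mathbb EV_k=U_2+\nu_k(e^\beta-X)$. Concavity of the logarithm gives
$$\Delta\le\mathbb EF-f(s)\le2e^\beta\sum_k\nu_k^2.$$

For equal sizes we use the theorem of Bondarenko et al. (2013). It states that for each $D\ge1$ there is $C_D$ such that $\mathbb S^D$ carries an $n$-design of $m$ points whenever $m\ge C_Dn^D$. Take $D=h-2$ and $n=\lfloor(m/C_D)^{1/D}\rfloor$, and let the $u_k$ form such a design. If $n=0$, any points will do. The Taylor terms of degree at most $n$ are averaged exactly, so
$$|V_k-U_2|\le2e^\beta\sum_{i>n}\frac{\beta^i}{i!}\le Ce^{-n}.$$
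This gives the second bound.

**(b)** On the interval in (B2), we have $G_+(v)\ge wAE(v/2)\ge cwv^2$ for some $c>0$. By (11) and the bounds on $w$ and $U_2$, it follows that $\log(g(t)/U_2)\ge c'w(t+s)^2$ for some $c'>0$. Insert this into (13).

**(c)** Let $P$ have degree $n\ge1$. Choose $\Psi$ in block $(0,n)$ with $\langle\phi(z),\Psi\rangle=P(y)$. Then $\Psi\perp\xi_1$. Also $\Psi\perp\Phi$, since $P$ has mean zero on spheres centered at the origin.

Repeat Step 5 with $\Phi+\varepsilon\Psi$ in place of $\Phi$. All $b_i$ remain positive for $|\varepsilon|\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $P$. We obtain
$$\begin{aligned}\Delta&\ge2\sum_k\nu_k\log\Big(1+\frac{\varepsilon P(y_k)}{U_2}\Big)-(1+w)\log\Big(1+\frac{\varepsilon^2\|\Psi\|^2}{\|\Phi\|^2}\Big)\\&\ge\frac{2\varepsilon}{U_2}\sum_k\nu_kP(y_k)-C_P'\varepsilon^2 .\end{aligned}$$
If $0<\Delta\le\varepsilon_0^2$, take $\varepsilon=\pm\sqrt\Delta$. If $\Delta=0$, let $\varepsilon\to0$ from both sides. If $\Delta>\varepsilon_0^2$, the claim follows because $P$ is bounded on the unit ball. $\square$

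### B.3 Proof of Theorem 4

#### B.3.1 Steps of Proof

Lemma 3 holds at every temperature. For (a) and (b), it therefore suffices to verify (B1) and (B2) when $w<w_c$.

**(a)** Suppose $wd\ge C_\tau r^2$. The moment bounds on $Q$ and Lemma 4 give
$$M'\le\frac{e^{\beta r^2}-1}d\le\frac{\beta e^\beta w}{C_\tau},\qquad 1-p_0\le\frac{e^{1+\beta}r^2}d\le\frac{e^{1+\beta}w}{C_\tau}.$$
For large $C_\tau$, Lemma 6 gives $U_1-U_2\ge\frac12we^{-\beta}E(\beta)$. Since $U_2\le3e^{2\beta}$, $w<2e^{2\beta}$ and $\eta<1/2$, condition (B1) holds once $C_\tau$ is large enough.

On $[-\beta,2\beta]$, we have $G_+(v)\ge cwv^2$ and $G_-(v)\le CM'v^2$, with positive constants depending only on $\beta$. Enlarging $C_\tau$ gives (B2) with $\lambda=1/2$.

**(b)** By (a), we may assume $w\le C_\tau/d$, so Lemma 8 applies. The hypothesis says that
$$wE(-\beta)\ge(1+\delta)\frac{\beta^2}{2d}.$$
Since $E(\beta)>E(-\beta)$, Lemma 6 gives $U_1>U_2$ for large $d$. As $p_0=1$, this proves (B1).

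The function $E(v)/v^2$ is increasing. Uniformly on $[-\beta,2\beta]$, we thus have
$$G_+(v)\ge wA\gamma\frac{E(-\beta)}{\beta^2}v^2\ge\big(1+\delta-O(1/d)\big)\frac{v^2}{2d},\qquad G_-(v)\le\big(1+O(1/d)\big)\frac{v^2}{2d}.$$
So (B2) holds with $\lambda=1/(1+\delta/2)$ for large $d$.

**(c)** We first show that centers on a single latitude have loss at least $\mathcal L_\sigma$. Suppose $\bar z_k=-s'\bar z_1+r'u_k$ for all $k\ge2$, where $r'=\sqrt{1-s'^2}$. Evaluate (1) at $s'$. On the tail indices, put
$$W_{kl}=wA-\eta+e^{\beta\langle\bar z_k,\bar z_l\rangle}=U_2+e^{\beta s'^2}\big(e^{\beta r'^2\langle u_k,u_l\rangle}-M(\beta r'^2)\big).$$
The entries are positive. The last bracket is a Gram matrix: take a feature map of the exponential kernel and subtract its spherical mean. Hence $c^\top Wc\ge U_2(\sum_kc_k)^2$. Lemma 5, with $\omega=\mu=\nu$ and $b_k=\sqrt{U_2}$, gives $\sum_k\nu_k\log V_k\ge\log U_2$. Therefore $F\ge f(s')\ge\min f$.

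It remains to find configurations with smaller loss. Set $\eta=0$ and $w=w_0$ for now. For a probability measure $\vartheta$ on $\mathbb S^{h-1}$, define
$$F_0(\vartheta)=w\log\Big(we^\beta+\int e^{\beta t}d\vartheta\Big)+\int\log\Big(we^{\beta t}+\int e^{\beta\langle z,z'\rangle}d\vartheta(z')\Big)d\vartheta(z),$$
where $t=\langle z,\bar z_1\rangle$. Let $s$ minimize $f$, and let $\vartheta_0$ be uniform on the latitude $t=-s$. Then $F_0(\vartheta_0)=\min f$.

Let $\vartheta_\varepsilon$ be $(1-\varepsilon)\vartheta_0$ plus mass $\varepsilon$ at $-\bar z_1$. Using $\log x\le x-1$ and then Lemma 8,
$$\begin{aligned}U_2\frac{d}{d\varepsilon}F_0(\vartheta_\varepsilon)\Big|_{\varepsilon=0}&=\gamma w(e^{-\beta}-A)+U_2\log\frac{we^{-\beta}+e^{\beta s}}{U_2}+e^{\beta s}-X\\&\le w(1+\gamma)(e^{-\beta}-A)+2(e^{\beta s}-X)\\&=2wE(-\beta)-\frac{\beta^2}d+O(d^{-2})\le-\frac{\delta\beta^2}d+O(d^{-2}).\end{aligned}$$
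This is negative for large $d$. Fix such a $d$, and fix $\varepsilon>0$ with $F_0(\vartheta_\varepsilon)<\min f$.

Now let $K\to\infty$, so that $\eta\to0$ and $w\to w_0$. Choose $K-1$ tail centers whose empirical measures converge weakly to $\vartheta_\varepsilon$. The kernel is continuous and positive on a compact set, so $F\to F_0(\vartheta_\varepsilon)$. The functions $f$ converge uniformly as well. Hence $\min\mathcal L_{SC}<\mathcal L_\sigma$ for all large $K$. By Lemma 1 and the first part of this argument, no minimizer has its tail on one latitude. $\square$

#### B.3.2 Lemmas Part 2

**Lemma 8.** *Fix $\beta$ and $C>0$. Let $Q=\sigma$ and $0<w\le C/d$, allowing also $\eta=0$. As $d\to\infty$, the following hold at the minimizer of $f$, uniformly in $w$ and $\eta$:*
$$s=w+O(d^{-2}),\qquad A,\gamma=1+O(d^{-1}),\qquad M'=\frac\beta d+O(d^{-2}),\qquad X=1+\frac{\beta^2}{2d}+O(d^{-2}).$$

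*Proof.* The measure $\sigma$ is symmetric, with second moment $1/d$ and fourth moment $3/(d(d+2))$. Taylor's formula therefore gives the expansions of $A$, $M'$ and $X$ for every $s\in[0,2C/d]$.

On this interval, $U_1$ and $U_2$ both equal $1-\eta+O(1/d)$. Since $\eta\le1/2$, their ratio is $1+O(1/d)$. By (15), $f'(s)$ has the sign of $s-w+O(d^{-2})$, which is positive at $s=2C/d$ for large $d$. By Lemma 2, the minimizer lies in $(0,2C/d)$, and $f'(s)=0$ gives $s=w+O(d^{-2})$. $\square$
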